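\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\naf}{{\sim}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\wfm}{\mathit{wfm}}
\newcommand{\af}{\mathit{af}}
\newcommand{\spn}{\mathit{sp}}

\title{Interdefinability of Defeasible Logic and Logic Programming\\ beyond Minimal Conflict Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maier showed that the ambiguity propagating defeasible logic ADL agrees with the well-founded semantics of a natural logic program translation, provided that theories have minimal conflict sets, no priorities, and no defeaters. He left open the problem of finding an antimonotone operator that computes ADL without first transforming the theory. We give such an operator for all defeasible theories, together with a translation into normal programs whose size is quadratic for finite theories.

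We then determine how far the natural correspondence extends. Fix the conflict sets, the literals permitted as heads, and an acyclic relation on finitely many priority labels. Assume that there are conflict sets among the permitted heads, all of size at least two, and consider the resulting theories without defeaters. Maier's operator, extended to priorities, captures ADL on all of them if and only if those conflict sets satisfy the strong circuit elimination axiom of matroids and the labels form an interval order. A rule-by-rule translation exists, even allowing private auxiliary atoms, if and only if the axiom holds and there are no priorities. Every such theory has a translation that survives the addition of facts if and only if there are no priorities or the conflicts reduce to pairs.
\end{abstract}

\noindent\textsc{Keywords:} defeasible logic, logic programming, well-founded semantics, modular translation, matroid, interval order.

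\section{Introduction}

Defeasible logic is a rule-based approach to nonmonotonic reasoning in which a conclusion is drawn only after the rules opposing it have been dealt with. Among its variants are Nute's ambiguity blocking logic NDL \citep{nute2003} and the ambiguity propagating logic ADL \citep{maier2006}. \citet{maier2010} gave both a semantics modelled on the well-founded semantics (WFS) for logic programs \citep{vgrs}.

One attraction of these logics is that a theory may declare any finite set of literals to be a \emph{conflict set}. To say that at most two of three requests can be granted, one declares
\[
\{\mathit{grant}_1,\mathit{grant}_2,\mathit{grant}_3\}
\]
to be such a set, and priorities on rules then determine which request gives way. The conflict sets $\{p,\neg p\}$, which are always present, are called \emph{minimal}.

The connection with logic programming was established by \citet{maier2013}. Adapting a scheme of \citet{brewka2001}, he translated a theory $D$, one rule at a time, into a normal program $\Pi_D$ over the literals of $D$. His main theorem is that the ADL model of $D$ is the well-founded model of $\Pi_D$ when $D$ has only minimal conflict sets, no priorities, and no defeaters. For these theories, an antimonotone operator $\alpha$ computes ADL. He also embedded normal programs into ADL. Other theories were handled by a preliminary transformation which adds new atoms and can be exponentially large, and the problem of finding an operator that needs no transformation was left open \citep[Sections 7 and 10]{maier2013}.

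We strengthen this theorem in two ways. First, we solve the open problem. A single antimonotone operator $\theta$, acting on the literals of the theory, computes the ADL model of every defeasible theory (Proposition~\ref{theta}). It yields a translation of every theory into a normal program, of quadratic size when the theory is finite (Proposition~\ref{translation}).

Second, we replace the hypotheses of Maier's theorem by necessary and sufficient ones. A \emph{frame} fixes the conflict sets, the literals permitted as heads, and an acyclic relation on finitely many priority labels. We require that there be conflict sets among the permitted heads, all with at least two members. A frame is \emph{matroidal} if these sets satisfy the strong circuit elimination axiom, and \emph{pairwise} if they reduce to conflicts between two literals (Definition~\ref{properties}). The results are as follows.

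\begin{center}
\begin{tabular}{p{0.47\textwidth}p{0.33\textwidth}l}
\hline
For all defeater-free theories over the frame & if and only if the frame is & \\
\hline
$\alpha$, extended to priorities, computes ADL & matroidal and interval ordered & Prop.~\ref{main}\\
there is a common rule-by-rule translation & matroidal and unprioritized & Prop.~\ref{rulewise}\\
some translation survives addition of facts & pairwise or unprioritized & Prop.~\ref{facts}\\
\hline
\end{tabular}
\end{center}

\noindent Maier's theorem is the unprioritized case in which the matroid consists of the disjoint pairs $\{p,\neg p\}$. His translation remains correct for constraints such as ``at most $k$ of these $n$ atoms,'' and where it fails on an unprioritized frame, every other rule-by-rule translation fails too.

Sections~\ref{lp} and~\ref{dl} review the two formalisms. Section~\ref{operator} introduces $\theta$, and Section~\ref{general} gives the general translations. The first line of the table is proven in Section~\ref{natural} and the other two in Section~\ref{modular}. Earlier work is discussed in Section~\ref{related}.

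\section{The WFS and alternating fixpoints}\label{lp}

A \emph{normal program} $\Pi$ over a countable set $A$ of atoms is a set of rules
\[
a\leftarrow b_1,\ldots,b_n,\naf c_1,\ldots,\naf c_m
\]
whose atoms lie in $A$. A program is \emph{definite} if $m=0$ in every rule. Interpretations $\langle\cT,\cU\rangle$, where $\cT,\cU\subseteq A$ contain the true and the false atoms, form a complete lattice under componentwise inclusion $\sqsubseteq$.

Let $\cI=\langle\cT,\cU\rangle$. The set $T_\Pi(\cI)$ contains the heads of the rules whose bodies are true in $\cI$, that is, which have every $b_i\in\cT$ and every $c_j\in\cU$. A set $X$ is \emph{unfounded} wrt $\cI$ if each rule with head in $X$ has some $b_i\in\cU\cup X$ or some $c_j\in\cT$. The greatest such set is $U_\Pi(\cI)$. The operator $W_\Pi(\cI)=\langle T_\Pi(\cI),U_\Pi(\cI)\rangle$ is monotone, and its least fixpoint is the \emph{well-founded model} $\wfm(\Pi)$. We often use the fact that the least fixpoint of a monotone map $f$ lies below every $x$ with $f(x)\sqsubseteq x$.

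It is convenient to record the atoms that are not false. We write $(X,Y)$, with round brackets, for $\langle X,A-Y\rangle$. Thus $(X,Y)\sqsubseteq(X',Y')$ iff $X\subseteq X'$ and $Y\supseteq Y'$.

Let $G$ be an antimonotone operator on the subsets of $A$. A \emph{fixed pair} of $G$ is a fixpoint of the monotone map $(X,Y)\mapsto(G(Y),G(X))$. The least fixed pair is the \emph{alternating fixpoint} $\af(G)$. A \emph{stable set} of $G$ is a set $S$ with $G(S)=S$. If $\af(G)=(X,Y)$, then $(Y,X)$ is also a fixed pair, and so $X\subseteq Y$. Similarly, $X\subseteq S\subseteq Y$ for each stable set $S$. Since the components of a fixed pair are values of the operator, we also have the following.
\begin{itemize}
\item[($*$)] Two antimonotone operators that agree on every set which is a value of either have the same alternating fixpoint and the same stable sets.
\end{itemize}

For a set $Q$ of rules without $\naf$, let $Cl(Q)$ be the least set closed under $Q$. The operator of \citet{gl} is $\gamma_\Pi(S)=Cl(\Pi^S)$, where $\Pi^S$ results from discarding the rules with some $c_j\in S$ and erasing the default literals of the others. For every normal program, $\wfm(\Pi)=\af(\gamma_\Pi)$ \citep{vangelder1993,baral1993}.

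\section{Defeasible logic and its well-founded semantics}\label{dl}

Let $L$ be the set of literals over a countable set of atoms. A rule $r$ has a finite body $\body(r)\subseteq L$ and a head $\head(r)\in L$, and it is \emph{strict} ($\rightarrow$), \emph{defeasible} ($\Rightarrow$), or a \emph{defeater} ($\rightsquigarrow$). Rules carry names, and so two rules may have the same body and head. A strict rule with empty body is a \emph{fact}, and a defeasible one is a \emph{presumption}. Inside programs, the members of $L$ are treated as atoms, and a strict rule $B\rightarrow p$ is identified with $p\leftarrow B$.

\begin{definition}
A \emph{defeasible theory} is a triple $D=\langle R,C,\prec\rangle$. Here $R$ is a countable set of rules, $C$ is a family of finite subsets of $L$ which includes the family $C_{MIN}$ of all sets $\{a,\neg a\}$, and $\prec$ is an acyclic relation on the non-strict rules.
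\end{definition}

We read $r\prec s$ as ``$r$ is inferior to $s$.'' The rules with head $p$ form $R[p]$, and the conflict sets containing $p$ form $C[p]$. A theory is \emph{finite} if $R$ and $C$ are, and sizes are measured in occurrences of symbols.

\begin{definition}
A rule is \emph{applicable in} $S\subseteq L$ if its body is a subset of $S$. A set $X$ \emph{excludes} $p$ if $c-\{p\}\subseteq X$ for some $c\in C[p]$. For a defeasible rule $r$, let
\begin{align*}
N_r(S)&=\{\head(s)\mid s\in R\text{ is applicable in }S\text{ and }s\nprec r\},\\
K_r(S)&=\{\head(s)\mid s\in R\text{ is applicable in }S\text{, and }s\text{ is strict or }r\prec s\}.
\end{align*}
The rule $r$ is \emph{blocked in} $S$ if $N_r(S)$ excludes $\head(r)$, and \emph{defeated in} $S$ if $K_r(S)$ excludes $\head(r)$.
\end{definition}

Both conditions are preserved when $S$ grows. Since $\prec$ is acyclic and does not involve strict rules, $K_r(S)\subseteq N_r(S)$, and so a defeated rule is blocked.

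In this notation, the semantics \citep[Definitions 2 and 3]{maier2013} is as follows. Let $\cI=\langle\cT,\cU\rangle$ with $\cT,\cU\subseteq L$.
\begin{enumerate}
\item $T_D(\cI)$ contains the heads of the rules applicable in $\cT$ which are strict, or defeasible and not blocked in $L-\cU$.
\item In ADL, $X$ is \emph{unfounded} wrt $\cI$ if each strict or defeasible rule with head in $X$ either has a body literal in $\cU\cup X$, or is defeasible and defeated in $\cT$. In NDL, ``defeated'' is replaced by ``blocked.''
\end{enumerate}
With $U_D(\cI)$ the greatest unfounded set, the model of $D$ is the least fixpoint of $W_D(\cI)=\langle T_D(\cI),U_D(\cI)\rangle$.

From now on, $(\cT,\cP)$ denotes the ADL model of the theory under discussion. Literals in $\cT$ are \emph{well-founded}, those outside $\cP$ are \emph{unfounded}, and those in $\cP-\cT$ are \emph{ambiguous}. An antimonotone operator $G$ on the subsets of $L$ \emph{captures ADL} on $D$ if $\af(G)=(\cT,\cP)$.

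\section{An Antimonotone Operator for ADL}\label{operator}

The operators used in this paper differ only in which defeasible rules they delete.

\begin{definition}
A \emph{test} for $D$ specifies, for each defeasible rule $r$, an upward closed family of subsets of $L$, whose members are said to \emph{delete} $r$. The \emph{reduct} wrt $S$ consists of the strict rules and the defeasible rules that $S$ does not delete. The \emph{operator} of the test maps $S$ to the least set closed under that reduct.
\end{definition}

Every such operator is antimonotone. Each of its values $Y$ is closed under the strict rules, and each member of $Y$ is the head of a rule of the reduct that is applicable in $Y$. We begin with three tests, in which $S$ deletes $r$ under the following conditions:
\begin{center}
\begin{tabular}{ll}
$\alpha$: & $S$ excludes $\head(r)$;\\
$\beta$: & $r$ is blocked in $S$;\\
$\delta$: & $r$ is defeated in $S$.
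\end{tabular}
\end{center}
The first two are Maier's, who uses $\alpha$ only for theories without priorities or defeaters. He proves that the NDL model of any theory is $\af(\beta)$ \citep[Section 7]{maier2013}. The corresponding description of ADL involves two operators.

\begin{lemma}\label{pair}
For any theory, $(\cT,\cP)$ is the least fixpoint of $(X,Y)\mapsto(\beta(Y),\delta(X))$. In particular, $\cT=\beta(\cP)$ and $\cP=\delta(\cT)$. Moreover, $\cT\subseteq\cP$.
\end{lemma}

\begin{proof}
Let $\cJ=(X,Y)$ be the least fixpoint of the map. Since $X=\beta(Y)$ is closed under the $\beta$-reduct wrt $Y$, we have $T_D(\cJ)\subseteq X$. Suppose that a set $Z$, unfounded wrt $\cJ$, meets $Y=\delta(X)$. Take a member of $Z$ derived earliest in the closure $\delta(X)$. The rule deriving it has its body in $Y-Z$, and is strict or not defeated in $X$. This contradicts unfoundedness. Hence $W_D(\cJ)\sqsubseteq\cJ$, and so $(\cT,\cP)\sqsubseteq\cJ$.

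Conversely, $\cT$ is closed under the $\beta$-reduct wrt $\cP$, by the definition of $T_D$. Thus $\beta(\cP)\subseteq\cT$. A strict or defeasible rule with head outside $\delta(\cT)$ has a body literal outside $\delta(\cT)$ or is defeated in $\cT$. So $L-\delta(\cT)$ is unfounded wrt $(\cT,\cP)$, and $\cP\subseteq\delta(\cT)$. It follows that $(\beta(\cP),\delta(\cT))\sqsubseteq(\cT,\cP)$, whence $\cJ\sqsubseteq(\cT,\cP)$.

Finally, $\beta(S)\subseteq\delta(S)$ for all $S$. Therefore $\beta(\cT)\subseteq\cP$ and $\cT\subseteq\delta(\cP)$, that is, $(\beta(\cT),\delta(\cP))\sqsubseteq(\cP,\cT)$. This gives $(\cT,\cP)\sqsubseteq(\cP,\cT)$.
\end{proof}

The next lemma supplies the pattern for our soundness and completeness arguments.

\begin{lemma}\label{compare}
Let $G$ be the operator of a test, and let $\af(G)=(\cT',\cP')$.
\begin{enumerate}
\item If $\beta(\cP')\subseteq\cT'$ and $\cP'\subseteq\delta(\cT')$, then $(\cT,\cP)\sqsubseteq\af(G)$. These inclusions hold if every set deletes all rules defeated in it and only rules blocked in it.
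\item Suppose that $(\cT,\cP)\sqsubseteq\af(G)$, and that for each defeasible $r$ with $\head(r)\notin\cT$,
\begin{enumerate}
\item[(a)] if $r$ is applicable in $\cT$, then $\cP$ deletes $r$, and
\item[(b)] if $r$ is applicable in $\cP$ and $\cT$ deletes $r$, then $r$ is defeated in $\cT$.
\end{enumerate}
Then $G$ captures ADL.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion of part 1 follows from Lemma~\ref{pair}. Under the hypothesis of the second, $\beta(S)\subseteq G(S)\subseteq\delta(S)$ for all $S$, and the inclusions follow.

For part 2, condition (a) shows that $\cT$ is closed under the reduct wrt $\cP$. So $G(\cP)\subseteq\cT$. Also,
\[
\cT\subseteq\cT'\subseteq\cP'=G(\cT')\subseteq G(\cT).
\]
Let $r$ be a rule of the $\delta$-reduct wrt $\cT$ whose body lies in $\cP\cap G(\cT)$. Its head is in $\cP=\delta(\cT)$. Its head is also in $G(\cT)$, since either it is in $\cT$, or $r$ is strict, or by (b) $\cT$ does not delete $r$. Thus $\cP\cap G(\cT)$ is closed under this reduct, and $\cP\subseteq G(\cT)$. We have shown that $(G(\cP),G(\cT))\sqsubseteq(\cT,\cP)$, and so $\af(G)\sqsubseteq(\cT,\cP)$.
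\end{proof}

An applicable rule that is blocked but not defeated keeps its head from being unfounded without making it well-founded. The program rule $p\leftarrow\naf p$ has the same effect on $p$. This suggests a way of merging $\beta$ and $\delta$.

\begin{definition}
$\theta$ is the operator of the following test: $S$ deletes $r$ iff $r$ is defeated in $S$, or $r$ is blocked in $S$ and $\head(r)\in S$.
\end{definition}

\begin{proposition}\label{theta}
The operator $\theta$ captures ADL on every defeasible theory.
\end{proposition}

\begin{proof}
Part 1 of Lemma~\ref{compare} applies, and so we check the conditions of part 2. Let $r$ be defeasible with head $p\notin\cT$. Condition (b) is immediate. For (a), suppose that $r$ is applicable in $\cT$. Since $p\notin\beta(\cP)$, the rule is blocked in $\cP$. If $p\in\cP$, then $\cP$ deletes it. If $p\notin\cP=\delta(\cT)$, then, as $\body(r)\subseteq\cP$, the rule is defeated in $\cT$ and hence in $\cP$. Again $\cP$ deletes it.
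\end{proof}

\begin{example}\label{lonely}
The following shortens Example 3 of \citet{maier2013}. Let $C=C_{MIN}\cup\{\{q,\neg p\}\}$, let $\prec$ be empty, and take the rules
\[
\varnothing\rightarrow p,\qquad \varnothing\Rightarrow\neg p,\qquad \varnothing\Rightarrow q.
\]
The second rule is defeated but still blocks the third. So $\cT=\{p\}$ and $\cP=\{p,q\}$. The alternating fixpoint of $\alpha$ makes $q$ true. In contrast, $\theta(\{p\})=\{p,q\}$ and $\theta(\{p,q\})=\{p\}$.
\end{example}

\section{Translating Arbitrary Theories into Logic Programs, and Back}\label{general}

A test can be turned into a program as soon as it can be evaluated by definite rules.

\begin{lemma}\label{compile}
Let $G$ be the operator of a test for $D$. Let $Q$ be a definite program with no head in $L$, and for $S\subseteq L$ let $\widehat S$ be the least superset of $S$ closed under $Q$. Suppose that for each defeasible $r$ there is an atom $d_r\notin L$ such that $d_r\in\widehat S$ iff $S$ deletes $r$. Let $\Pi$ consist of $Q$, the strict rules of $D$, and the rules
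\[
\head(r)\leftarrow\body(r),\naf d_r\qquad(r\text{ defeasible}).
\]
Then the restriction of $\wfm(\Pi)$ to $L$ is $\af(G)$.
\end{lemma}

\begin{proof}
We have $\widehat S\cap L=S$. Every reduct of $\Pi$ contains $Q$, and its other rules have heads and bodies in $L$. So every value $Y$ of $\gamma_\Pi$ satisfies $Y=\widehat{Y\cap L}$. In the reduct wrt $\widehat S$, these other rules are precisely the reduct of $D$ wrt $S$. Hence $\gamma_\Pi(\widehat S)=\widehat{G(S)}$. Consequently, $(X,Y)\mapsto(\widehat X,\widehat Y)$ is an order isomorphism from the fixed pairs of $G$ onto those of $\gamma_\Pi$.
\end{proof}

\begin{definition}\label{sigma}
The program $\Sigma_D$ contains the strict rules of $D$ and, for each defeasible rule $r$ with head $p$, the following rules, where $d_r$, $k_{r,q}$, and $n_{r,q}$ are new atoms:
\begin{enumerate}
\item $p\leftarrow\body(r),\naf d_r$;
\item $k_{r,\head(s)}\leftarrow\body(s)$, for each $s\in R$ that is strict or has $r\prec s$;
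\item $n_{r,\head(s)}\leftarrow\body(s)$, for each $s\in R$ with $s\nprec r$;
\item $d_r\leftarrow\{k_{r,q}\mid q\in c-\{p\}\}$, for each $c\in C[p]$;
\item $d_r\leftarrow p,\{n_{r,q}\mid q\in c-\{p\}\}$, for each $c\in C[p]$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{translation}
Let $D$ be any defeasible theory.
\begin{enumerate}
\item The restriction of $\wfm(\Sigma_D)$ to $L$ is the ADL model of $D$. If the body atom $p$ is omitted in item 5, it is the NDL model. For finite $D$, both programs have size at most quadratic in that of $D$.
\item If all the sets $C[p]$ and $R[p]$ are finite, then $\theta=\gamma_\Pi$ for a normal program $\Pi$ over $L$.
\end{enumerate}
\end{proposition}

\begin{proof}
Items 2--5 evaluate the test of $\theta$, or that of $\beta$ if $p$ is omitted. Lemma~\ref{compile} therefore gives $\af(\theta)$ and $\af(\beta)$, respectively. Each $r$ contributes rules of total size linear in that of $D$. This proves part 1.

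For part 2, let $r$ be defeasible with head $p$. Let $V_r$ be the union of the sets in $C[p]$ and of the bodies of the rules whose heads lie in those sets. It is finite, and whether $S$ deletes $r$ depends only on $S\cap V_r$. Let $\Pi$ contain the strict rules and, for each such $r$, the rule
\[
p\leftarrow\body(r),\{\naf z\mid z\in Z\}
\]
for each $Z\subseteq V_r$ such that $L-Z$ does not delete $r$. If one of these sets $Z$ is disjoint from $S$, then $S$ does not delete $r$, by upward closure. If $S$ does not delete $r$, then $V_r-S$ is such a set. Hence $\gamma_\Pi(S)=\theta(S)$.
\end{proof}

In the other direction, \citet[Section 6]{maier2013} translates a program $\Pi$ into a theory $D_\Pi$ with minimal conflict sets and no priorities. Each rule of $\Pi$ becomes strict, with $\naf a$ replaced by $\neg a$, and $\varnothing\Rightarrow\neg a$ is added for each atom $a$. He proves that the ADL model of $D_\Pi$, restricted to atoms, is $\wfm(\Pi)$. He also suggests that the NDL model gives an ambiguity blocking semantics for $\Pi$. That semantics turns out to be the WFS again.

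\begin{proposition}\label{back}
For every normal program $\Pi$, the ADL and NDL models of $D_\Pi$ are equal.
\end{proposition}

\begin{proof}
A defeasible rule $r$ has a head $\neg a$, whose only conflict set is $\{a,\neg a\}$. All rules for $a$ are strict, and so $a\in N_r(S)$ iff $a\in K_r(S)$. Thus $r$ is blocked exactly when it is defeated, and the two notions of unfounded set coincide.
\end{proof}

Both logics are therefore interdefinable with the WFS, without restrictions on theories and at polynomial cost in the finite case.

\section{Extending the Natural Translation}\label{natural}

For a theory without priorities or defeaters in which each $C[p]$ is finite, Maier's program $\Pi_D$ retains the strict rules. It replaces a defeasible rule $B\Rightarrow p$ by all the rules
\[
p\leftarrow B,\naf q_1,\ldots,\naf q_m
\]
such that $q_i\in c_i-\{p\}$, where $C[p]=\{c_1,\ldots,c_m\}$. Its Gelfond--Lifschitz operator is $\alpha$ \citep[Section 7]{maier2013}.

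Where it is correct, $\alpha$ has advantages over $\theta$. For the theory with rules $\varnothing\Rightarrow p$ and $\varnothing\Rightarrow\neg p$, it has the expected stable sets $\{p\}$ and $\{\neg p\}$, while $\theta$ has none. We now extend $\alpha$ to priorities and determine the classes of theories on which it is correct.

\begin{definition}
$\alpha^*$ is the operator of the following test: $S$ deletes $r$ iff
\[
K_r(S)\cup(S\cap N_r(S))\quad\text{excludes }\head(r).
\]
\end{definition}

Thus an applicable rival which is strict or superior always counts against $r$, while an incomparable one counts only if its head is in $S$. Suppose that $D$ has no priorities or defeaters and that $S$ is a value of $\alpha$ or $\alpha^*$. Then $K_r(S)\subseteq S\subseteq N_r(S)$, and so the displayed set is $S$. By ($*$), $\alpha^*$ and $\alpha$ have the same alternating fixpoint and stable sets on such theories.

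\begin{definition}
A \emph{frame} $\cF$ consists of a set $L$ of literals and a family $C$ of conflict sets as in Section~\ref{dl}, a set $E\subseteq L$ of \emph{permitted heads}, and an acyclic relation $<$ on a finite nonempty set of \emph{labels}. We require that
\[
C_E=\{c\in C\mid c\subseteq E\}
\]
be nonempty and that each of its members have at least two elements. The frame is \emph{unprioritized} if $<$ is empty.

A \emph{theory over} $\cF$ has conflict sets $C$, has no defeaters, and has all its heads in $E$. Each of its defeasible rules $r$ has a label $\ell(r)$, and $r\prec s$ iff $\ell(r)<\ell(s)$. Such a theory is \emph{simple} if it has finitely many rules, all with empty bodies.
\end{definition}

Theories over a frame may be infinite, and their bodies are unrestricted. The sets $K_r(S)$ and $N_r(S)$ and the values of our operators are all subsets of $E$. Whether such a set excludes a permitted head depends only on $C_E$.

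\begin{definition}\label{properties}
A frame is
\begin{enumerate}
\item \emph{matroidal} if, whenever $c,c'\in C_E$, $p\in c-c'$, and $q\in c\cap c'$, there is a $c''\in C_E$ with $p\in c''\subseteq(c\cup c')-\{q\}$;
\item \emph{pairwise} if, whenever $p\in c\in C_E$, there is a $q\in c-\{p\}$ with $\{p,q\}\in C_E$;
\item \emph{interval ordered} if $\kappa<\lambda$ and $\kappa'<\lambda'$ imply that $\kappa<\lambda'$ or $\kappa'<\lambda$.
\end{enumerate}
\end{definition}

The first condition is the strong circuit elimination axiom. When $E$ is finite and no member of $C_E$ contains another, it says that $C_E$ is the family of circuits of a matroid \citep{oxley}. The third is the interval order condition of \citet{fishburn}. Taking $\kappa'=\lambda$ shows that it makes $<$ transitive. It also implies that the sets $\{\kappa\mid\kappa<\lambda\}$ form a chain under inclusion. Empty orders and linear orders both satisfy it.

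\begin{example}
A frame with $C=C_{MIN}$ and $E=L$ is matroidal, because distinct conflict sets are disjoint. With a single label, this is the setting of Maier's theorem. For further matroidal frames, let $E$ be a set of $n$ atoms and add to $C_{MIN}$ all $(k+1)$-element subsets of $E$, where $1\leq k<n$. Alternatively, let the atoms in $E$ be the edges of a simple graph containing a cycle, and add the edge sets of its cycles. These frames express the constraints that at most $k$ atoms hold and that the chosen edges form a forest. The conflict sets of Example~\ref{lonely}, with $E=L$, are pairwise but not matroidal.
\end{example}

\subsection{Soundness and Completeness of ADL \emph{wrt} $\alpha^*$}

\begin{proposition}[Soundness]\label{sound}
For every defeasible theory, $(\cT,\cP)\sqsubseteq\af(\alpha^*)$.
\end{proposition}

\begin{proof}
The set used in the test lies between $K_r(S)$ and $N_r(S)$, and so part 1 of Lemma~\ref{compare} applies.
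\end{proof}

Completeness rests on three lemmas. The first shows that well-founded literals cannot help to exclude the head of a rule applicable in $\cP$ unless that rule is already defeated.

\begin{lemma}\label{proved}
Let $D$ be a theory over a frame which is pairwise or in which $<$ is transitive. Let $r$ be a defeasible rule with head $p$, applicable in $\cP$. If $\cT\cup K_r(\cT)$ excludes $p$, then $r$ is defeated in $\cT$.
\end{lemma}

\begin{proof}
Choose $c\in C[p]$ with $c-\{p\}\subseteq\cT\cup K_r(\cT)$. In the pairwise case, choose it with two elements. Let $M=(c-\{p\})-K_r(\cT)$, and suppose for a contradiction that $M\neq\varnothing$.

Each $q\in M$ lies in $\cT=\beta(\cP)$. So it is the head of a rule $t_q$, applicable in $\cT$, which is strict or is defeasible and not blocked in $\cP$. Since $q\notin K_r(\cT)$, the rule $t_q$ is defeasible and $r\nprec t_q$. Choose $q\in M$ so that $t_q$ is $\prec$-minimal among these finitely many rules.

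As $t_q$ is not blocked in $\cP$, there is an $x\in c-\{q\}$ such that every rule for $x$ applicable in $\cP$ is inferior to $t_q$. We have $x\neq p$, because $r\nprec t_q$. If $c=\{p,q\}$, this is already a contradiction. Otherwise $\prec$ is transitive. By the minimality of $t_q$, we have $x\notin M$. Hence $x\in K_r(\cT)$, by virtue of some rule $s$. This rule is applicable in $\cP$, and so $s\prec t_q$. In particular $s$ is not strict, and therefore $r\prec s\prec t_q$. This contradicts $r\nprec t_q$.
\end{proof}

For $X\subseteq E$, define the \emph{span} $\spn(X)=X\cup\{q\in E\mid X\text{ excludes }q\}$. The following is the usual idempotence of matroid closure. We include the proof because our conflict sets may contain one another.

\begin{lemma}\label{span}
In a matroidal frame, $\spn(\spn(X))=\spn(X)$ for all $X\subseteq E$.
\end{lemma}

\begin{proof}
Suppose that $p\in\spn(\spn(X))-\spn(X)$. Among the $c\in C[p]$ with $c-\{p\}\subseteq\spn(X)$, choose one with $|c-X|$ least. Since $p\notin\spn(X)$, there is a $q\in c-X$ other than $p$. As $q\in\spn(X)$, some $c'\in C[q]$ has $c'-\{q\}\subseteq X$, and then $p\notin c'$. Elimination gives $c''\in C_E$ with $p\in c''\subseteq(c\cup c')-\{q\}$. Now $c''-\{p\}\subseteq\spn(X)$ and $|c''-X|<|c-X|$, a contradiction.
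\end{proof}

In Example~\ref{lonely}, a rule is blocked by a rival whose head is unfounded. The next lemma shows that, under our two conditions, such rivals can always be exchanged for the rules that defeat them.

\begin{lemma}\label{exchange}
Let $D$ be a theory over a matroidal, interval ordered frame. Let $r$ be a defeasible rule, applicable in $\cT$, with head $p\notin\cT$. Then $\cP\cap N_r(\cP)$ excludes $p$.
\end{lemma}

\begin{proof}
Every rule for $p$ applicable in $\cT$ is defeasible, since $p\notin\cT$. The sets of predecessors of labels form a finite chain. So one of these rules, $r^*$, is superior to every rule that is inferior to any of them. As $N_{r^*}(\cP)\subseteq N_r(\cP)$, we may assume that $r=r^*$.

Let $X=(\cP\cap N_r(\cP))-\{p\}$. We claim that
\begin{equation}\label{claim}
N_r(\cP)-\{p\}\subseteq\spn(X).
\end{equation}
Call a rule $s$ \emph{bad} if it is applicable in $\cP$, $s\nprec r$, and its head lies outside $\spn(X)\cup\{p\}$. The claim says that no rule is bad. The head of a bad rule is outside $\cP$, for otherwise it would be in $X$. Since $\cP=\delta(\cT)$ and there are no defeaters, every bad rule is defeasible and defeated in $\cT$.

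Suppose there are bad rules, and choose one, $s$, whose label is $<$-maximal among them. Let $q$ be its head. There is a $c\in C[q]$ such that each $x\in c-\{q\}$ is the head of a rule $t_x$, applicable in $\cT$, which is strict or has $s\prec t_x$. For each such $x$ we observe the following.
\begin{enumerate}
\item $x\neq p$. Otherwise $t_x$ is defeasible and $s\prec t_x$, and the choice of $r^*$ gives $s\prec r$.
\item $t_x\nprec r$. Otherwise $t_x$ is defeasible and $s\prec t_x\prec r$, and transitivity gives $s\prec r$.
\item $t_x$ is not bad, since it is strict or has a greater label than $s$.
\end{enumerate}
As $t_x$ is applicable in $\cP$, these imply $x\in\spn(X)$. Thus $\spn(X)$ excludes $q$, and $q\in\spn(X)$ by Lemma~\ref{span}. This contradicts the choice of $s$ and proves (\ref{claim}).

Since $r$ is applicable in $\cT=\beta(\cP)$ and $p\notin\cT$, the rule $r$ is blocked in $\cP$. By (\ref{claim}), $\spn(X)$ excludes $p$, and so $p\in\spn(X)$ by Lemma~\ref{span}. As $p\notin X$, the set $X$ excludes $p$.
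\end{proof}

\begin{proposition}[Completeness]\label{complete}
The operator $\alpha^*$ captures ADL on every theory over a matroidal, interval ordered frame. In particular, if the frame is matroidal and unprioritized and each $C[p]$ is finite, then $\wfm(\Pi_D)$ is the ADL model of $D$ for every theory $D$ over it.
\end{proposition}

\begin{proof}
Apply part 2 of Lemma~\ref{compare}. Its first hypothesis is Proposition~\ref{sound}, condition (a) follows from Lemma~\ref{exchange}, and condition (b) follows from Lemma~\ref{proved}. In the unprioritized case, $\wfm(\Pi_D)=\af(\alpha)=\af(\alpha^*)$.
\end{proof}

\subsection{Necessity of the Conditions}

Neither condition on the frame can be weakened, and this is not an artifact of the definition of $\alpha^*$. Statements 3 and 4 below do not mention that operator.

\begin{proposition}\label{main}
For any frame $\cF$, the following are equivalent.
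\begin{enumerate}
\item $\cF$ is matroidal and interval ordered.
\item $\alpha^*$ captures ADL on every theory over $\cF$.
\item For every simple theory over $\cF$, some antimonotone operator on the subsets of $L$ both captures ADL and has a stable set.
\item No theory over $\cF$ has exactly one ambiguous literal in ADL.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{(1 implies 2.)} This is Proposition~\ref{complete}.

\textbf{(1 implies 3.)} We construct a stable set of $\alpha^*$ greedily. List the presumptions as $r_1,\ldots,r_n$, so that $r_i\prec r_j$ implies $j<i$. Let $S_0$ be the set of heads of facts. Obtain $S_i$ from $S_{i-1}$ by adding $\head(r_i)$ if it is outside $\spn(S_{i-1})$, and adding nothing otherwise. Let $S=S_n$, and consider a rule $r_i$ with head $p$.

If $p\notin S$, then $S_{i-1}$ excludes $p$. By the order of the list, $S_{i-1}\subseteq S\cap N_{r_i}(S)$, and so $S$ deletes $r_i$. It follows that $\alpha^*(S)\subseteq S$.

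If $p$ is added at step $i$, then $K_{r_i}(S)\subseteq\spn(S_{i-1})\subseteq\spn(S-\{p\})$, again by the order of the list. Were $r_i$ deleted by $S$, Lemma~\ref{span} would give $p\in\spn(S-\{p\})$. Some $c\in C[p]$ would then be a subset of $S$, and the last member of $c$ to be added would have been in the span of the earlier set. This is impossible. So $p\in\alpha^*(S)$. As also $S_0\subseteq\alpha^*(S)$, the set $S$ is stable.

\textbf{(1 implies 4.)} Suppose that $\cP-\cT=\{p\}$. A rule $r$ that first derives $p$ in $\delta(\cT)$ has its body in $\cP-\{p\}=\cT$. It is defeasible, since $p\notin\cT$, and it is not defeated in $\cT$. By Lemma~\ref{exchange}, $\cP$ excludes $p$, and hence so does $\cT$. By Lemma~\ref{proved}, $r$ is defeated in $\cT$, a contradiction.

\textbf{(Each of 2--4 implies 1.)} Suppose that 1 fails. We first construct a simple theory with exactly one ambiguous literal. In a simple theory, $K_r(S)$ and $N_r(S)$ do not depend on $S$. So $\cT$ consists of the heads of the facts and the unblocked presumptions, and $\cP$ of the heads of the facts and the undefeated presumptions.

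\emph{Case A: $\cF$ is not matroidal.} Let elimination fail for $c,c',p,q$, and put $B=(c\cup c')-\{p,q\}$. The failure says that $B$ does not exclude $p$. Take a fact for each member of $B$, and presumptions for $p$ and $q$ with the same label. The presumption for $q$ is defeated, since $c'-\{q\}\subseteq B$. The presumption for $p$ is blocked by way of $c$, but it is not defeated. Thus $\cT=B$ and $\cP=B\cup\{p\}$.

\emph{Case B: $\cF$ is not interval ordered.} Let $\kappa<\lambda$ and $\kappa'<\lambda'$, with $\kappa\not<\lambda'$ and $\kappa'\not<\lambda$. Choose an inclusion-minimal $c\in C_E$ and distinct $p,q\in c$, and put $B=c-\{p,q\}$. Take a fact for each member of $B$, two presumptions for $p$ labelled $\lambda$ and $\lambda'$, and two for $q$ labelled $\kappa$ and $\kappa'$. The only conflict set among these heads is $c$. Both presumptions for $q$ are defeated, and both for $p$ are blocked. If both for $p$ were defeated, each of the four presumptions would be inferior to another, contrary to acyclicity. Again $\cT=B$ and $\cP=B\cup\{p\}$.

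In either case, 4 fails. An operator capturing ADL on this theory interchanges $B$ and $B\cup\{p\}$. A stable set would have to lie between these two sets, and so there is none. Thus 3 fails. Finally, in the test of $\alpha^*$, the sets $B$ and $B\cup\{p\}$ delete the same presumptions for $p$, because exclusion of $p$ does not depend on the presence of $p$. So $\alpha^*$ does not interchange them, and 2 fails.
\end{proof}

\section{Modular Translations}\label{modular}

The program $\Pi_D$ is assembled from the translations of individual rules, whereas the part of $\Sigma_D$ belonging to one rule depends on the others. We now determine when such dependence can be avoided. Auxiliary atoms are allowed, and no bound is placed on the size of the programs.

\begin{definition}
Let $\cF$ be a frame. A program whose atoms include $L$ is \emph{faithful} to $D$ if its well-founded model, restricted to $L$, is the ADL model of $D$.
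\begin{enumerate}
\item A \emph{rule-by-rule translation} for $\cF$ consists of a program $\Pi_0$ and a program $\tau(r)$ for each strict or labelled defeasible rule $r$ with head in $E$. No two of these programs may share an atom outside $L$, and $\Pi_0\cup\bigcup_{r\in R}\tau(r)$ must be faithful to each theory $\langle R,C,\prec\rangle$ over $\cF$.
\item A program $\Pi$ \emph{simulates} a theory $D$ over $\cF$ \emph{under addition of facts} if, for each set $F$ of facts with heads in $E$, the program $\Pi\cup F$ is faithful to the theory $D+F$ obtained by adding $F$ to $D$. Simulation \emph{under addition of strict rules} is defined in the same way, using strict rules over $L$ with heads in $E$.
\end{enumerate}
\end{definition}

The negative results follow from one property of the WFS.

\begin{lemma}\label{sandwich}
Let $\Pi_1\subseteq\Pi_2\subseteq\Pi_3$ be normal programs over sets of atoms $A_1\subseteq A_2\subseteq A_3$, where $L\subseteq A_1$. For $i=1,2$, assume that no rule of $\Pi_{i+1}-\Pi_i$ has its head in $A_i-L$. Write $\wfm(\Pi_i)=\cI_i=\langle\cT_i,\cU_i\rangle$. If
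\[
\text{\rm(i)}\ \ L\cap\cT_2\cap\cT_3\subseteq\cT_1
\qquad\text{and}\qquad
\text{\rm(ii)}\ \ L\cap\cU_1\cap\cU_2\subseteq\cU_3,
\]
then $\cI_2\sqsubseteq\cI_3$.
\end{lemma}

\begin{proof}
Let
\[
\cJ=\langle\,(\cT_2\cap\cT_3)-(A_1-\cT_1),\ (\cU_2\cap\cU_3)-(A_1-\cU_1)\,\rangle.
\]
Then $\cJ\sqsubseteq\cI_2$ and $\cJ\sqsubseteq\cI_3$, and the restriction of $\cJ$ to $A_1$ lies below $\cI_1$. It suffices to show that $W_{\Pi_2}(\cJ)\sqsubseteq\cJ$, since then $\cI_2\sqsubseteq\cJ\sqsubseteq\cI_3$.

Let $a$ be the head of a rule of $\Pi_2$ whose body is true in $\cJ$. The rule also belongs to $\Pi_3$, and so $a\in\cT_2\cap\cT_3$. If $a\in L$, then $a\in\cT_1$ by (i). If $a\in A_1-L$, then the rule belongs to $\Pi_1$ and its body is true in $\cI_1$, and again $a\in\cT_1$. Thus $a$ is true in $\cJ$.

Now let $X=U_{\Pi_2}(\cJ)$. By monotonicity, $X\subseteq\cU_2$. The rules of $\Pi_1$ belong to $\Pi_2$ and mention only atoms of $A_1$. So $X\cap A_1$ is unfounded for $\Pi_1$ wrt $\cI_1$, and $X\cap A_1\subseteq\cU_1$. By (ii), $X\cap L\subseteq\cU_3$. A rule of $\Pi_3$ with head in $X-L$ belongs to $\Pi_2$. It therefore has a default literal $\naf b$ with $b\in\cT_3$, or a positive body atom in $\cU_3\cup X=\cU_3\cup(X-L)$. Hence $X-L$ is unfounded for $\Pi_3$ wrt $\cI_3$, and $X\subseteq\cU_3$. Thus every member of $X$ is false in $\cJ$.
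\end{proof}

When $\Pi_1=\Pi_2$, condition (i) is automatic. The lemma then says that an extension of the permitted kind which keeps the false members of $L$ false also keeps the true ones true.

\begin{proposition}\label{rulewise}
A frame has a rule-by-rule translation iff it is matroidal and unprioritized.
\end{proposition}

\begin{proof}
\textbf{(RL)} By Proposition~\ref{complete}, $\af(\alpha)=\af(\alpha^*)$ is the ADL model. If each $C[p]$ is finite, Maier's translation will do. In general, let $\Pi_0$ be empty and let $\tau(r)=\{r\}$ for strict $r$. For defeasible $r$ with head $p$, let $\tau(r)$ consist of $p\leftarrow\body(r),\naf d_r$ and the rules $d_r\leftarrow c-\{p\}$ for $c\in C[p]$. Lemma~\ref{compile}, applied to $\alpha$, gives faithfulness.

\textbf{(LR)} Suppose that a rule-by-rule translation exists. For nested theories, the translations satisfy the assumption on heads in Lemma~\ref{sandwich}, because the component programs share no atoms outside $L$.

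If the frame is not matroidal, let $D_3$ be the theory of Case A in Proposition~\ref{main}. Let $D_1=D_2$ result from removing its presumption for $q$. Since $B$ does not exclude $p$, the model of $D_2$ is $(B\cup\{p\},B\cup\{p\})$, while that of $D_3$ is $(B,B\cup\{p\})$. The unfounded literals are the same. By Lemma~\ref{sandwich}, $p$ is true in the translation of $D_3$, which contradicts faithfulness.

If there are labels $\kappa<\lambda$, choose an inclusion-minimal $c\in C_E$ and distinct $p,q\in c$, and put $B=c-\{p,q\}$. Consider the following theories, whose models are read off as in Proposition~\ref{main}.
\begin{center}
\begin{tabular}{llll}
\hline
 & Rules & $\cT$ & $\cP$\\
\hline
$D_1$ & facts for $B$, and $\varnothing\Rightarrow q$ labelled $\kappa$ & $B\cup\{q\}$ & $B\cup\{q\}$\\
$D_2$ & those of $D_1$, and $\varnothing\Rightarrow p$ labelled $\lambda$ & $B\cup\{p\}$ & $B\cup\{p\}$\\
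$D_3$ & those of $D_2$, and $\varnothing\Rightarrow q$ labelled $\lambda$ & $B$ & $c$\\
\hline
\end{tabular}
\end{center}
The literals well-founded in both $D_2$ and $D_3$ form $B$, and those unfounded in both $D_1$ and $D_2$ form $L-c$. So the translations satisfy (i) and (ii). Again $p$ is true in the translation of $D_3$, a contradiction.
\end{proof}

A weaker demand is that the rules be translated once, with facts supplied later. Here the boundary is different.

\begin{proposition}\label{facts}
For any frame $\cF$, the following are equivalent.
\begin{enumerate}
\item $\cF$ is pairwise or unprioritized.
\item Every theory over $\cF$ is simulated by some normal program under addition of strict rules.
\item Every theory over $\cF$ is simulated by some normal program under addition of facts.
\end{enumerate}
When they hold, the program for a finite theory can be chosen of at most quadratic size.
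\end{proposition}

\begin{proof}
\textbf{(1 implies 2.)} Let $\theta^+$ be the operator of the following test: $S$ deletes a rule $r$ with head $p$ iff $S\cup K_r(S)$ excludes $p$, or $p\in S$ and $S\cup N_r(S)$ excludes $p$. We first show that $\theta^+$ captures ADL on every theory over $\cF$.

Let $\af(\theta^+)=(\cT',\cP')$. Defeated rules are deleted, and so $\cP'\subseteq\delta(\cT')$. To obtain $\beta(\cP')\subseteq\cT'$, we show that $\cT'$ is closed under the $\beta$-reduct wrt $\cP'$. It is closed under the strict rules. Let $r$ be defeasible, with head $p$, applicable in $\cT'$, and not blocked in $\cP'$. It is enough to show that $\cP'\cup N_r(\cP')$ does not exclude $p$, for then $\cP'$ does not delete $r$ and $p\in\theta^+(\cP')=\cT'$.

In an unprioritized frame this holds because $\cP'\subseteq N_r(\cP')$. In a pairwise frame, suppose that it fails. Then $\{p,q\}\in C$ for some $q\neq p$ in $\cP'\cup N_r(\cP')$. As $r$ is not blocked, $q\notin N_r(\cP')$. So $q\in\cP'=\theta^+(\cT')$, and $q$ is the head of a rule $s$, applicable in $\cP'$, that belongs to the reduct wrt $\cT'$. Since $q\notin N_r(\cP')$, we have $s\prec r$. But then $s$ is defeasible and $p\in K_s(\cT')$, and so $\cT'$ deletes $s$. This is a contradiction.

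By part 1 of Lemma~\ref{compare}, $(\cT,\cP)\sqsubseteq\af(\theta^+)$. Condition (a) of part 2 was verified for $\theta$ in Proposition~\ref{theta}, and the present test deletes at least as much. Condition (b) follows from Lemma~\ref{proved}, since the empty relation is transitive. So $\theta^+$ captures ADL.

Now let $\Sigma_D^+$ be $\Sigma_D$ together with $k_{r,q}\leftarrow q$ and $n_{r,q}\leftarrow q$, for all defeasible $r$ and all $q\in L$. For finite $D$ its size is at most quadratic. Let $F$ be a set of strict rules with heads in $E$. By Lemma~\ref{compile}, $\wfm(\Sigma_D^+\cup F)$ restricts on $L$ to $\af(G)$, where $G$ is the operator for $D+F$ given by the above test with $K_r$ and $N_r$ computed in $D$ alone. If $S$ is closed under $F$, then $S\cup K_r(S)$ and $S\cup N_r(S)$ are the same whether computed in $D$ or in $D+F$. All values of $G$, and of the operator $\theta^+$ for $D+F$, are closed under $F$. By ($*$), these operators have the same alternating fixpoint, which is the ADL model of $D+F$.

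\textbf{(2 implies 3.)} Facts are strict rules.

\textbf{(3 implies 1.)} Suppose that 1 fails. Take labels $\kappa<\lambda$, and take $p\in c\in C_E$ such that $\{p,q\}\notin C$ for all $q\in c-\{p\}$. Let $D$ have a presumption for $p$ labelled $\lambda$ and, for each $q\in c-\{p\}$, a presumption labelled $\kappa$. Recall that $C_E$ contains no singletons. For the presumption $r$ for $p$ we have $N_r(S)=\{p\}$, and so $r$ is not blocked. For each other presumption $s$ we have $K_s(S)=\{p\}$, and so $s$ is not defeated. Thus $p\in\cT$ and $\cP=c$.

Let $F$ contain a fact for each member of $c-\{p\}$. In $D+F$, the literals of $L-c$ remain unfounded, and $p$ is unfounded because $r$ is defeated. If $\Pi$ simulated $D$, then Lemma~\ref{sandwich}, with $\Pi_1=\Pi_2=\Pi$ and $\Pi_3=\Pi\cup F$, would make $p$ true in $\wfm(\Pi\cup F)$. This is a contradiction.
\end{proof}

\begin{example}
Add the conflict set $\{\mathit{grant}_1,\mathit{grant}_2,\mathit{grant}_3\}$ to $C_{MIN}$, and take one presumption for each of its members, the first superior to the other two. By the last part of the proof, no normal program simulates this three-rule theory under addition of facts. In the other direction, $D_{\Pi\cup F}=D_\Pi+F$ for every set $F$ of facts over the atoms of $\Pi$. So, although the two formalisms are interdefinable, ADL is strictly more expressive than the WFS once facts may be added after translation.
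\end{example}

The exclusion of defeaters from Propositions~\ref{main} and~\ref{rulewise} is unavoidable. In any frame, choose an inclusion-minimal $c\in C_E$ and distinct $p,q\in c$. With facts for $c-\{p,q\}$ and a presumption for $p$, the literal $p$ is well-founded. Adding $\varnothing\rightsquigarrow q$, without priorities, makes $p$ the only ambiguous literal and leaves the unfounded literals unchanged. The arguments used for Case A then show that $\alpha^*$ is incorrect and that no rule-by-rule translation exists.

\section{Related Work}\label{related}

The closest work is \citet{maier2013}, from which we take $\Pi_D$, $D_\Pi$, $\alpha$, and $\beta$. Propositions~\ref{sound} and~\ref{complete} extend his soundness and completeness results, and Lemma~\ref{exchange} extends his Lemma 1, which concerns minimal conflict sets without priorities. Case A of Proposition~\ref{main} shows that the phenomenon in his Example 3 occurs whenever elimination fails. To our knowledge, the three characterizations proven here are new.

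Maier's Appendix B removes priorities, defeaters, and extended conflict sets when each $C[p]$ is finite. The mere existence of a translation with auxiliary atoms was therefore known in that case. His transformation introduces one rule for each selection of rivals from a conflict set, so that a set with $n+1$ members, each having two rules, can produce $2^n$ rules. Definition~\ref{sigma} also records the status of rules in new atoms, but it avoids both this product and the finiteness assumption. Other defeasible logics have been embedded into logic programs by means of metaprograms \citep{maher1999,antoniou2006}. Conflicts in those logics are between complementary literals, and so the elimination condition does not arise.

Simulation under addition of facts is adapted from \citet{maher2012}, who used it to compare defeasible logics with one another. \citet{maher2014} compares the inference strength and expressiveness of the logics of Nute and Maier with those of the logics of Antoniou et al. Modular translations with hidden atoms have been studied for logic programs by \citet{janhunen}. When only facts are added, Lemma~\ref{sandwich} is closely related to the rationality of the WFS established by \citet{dix}. The counterexample in Proposition~\ref{facts} may add ambiguous literals as facts, and so it concerns a stronger property than the cumulativity studied by \citet{maier2010}.

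Several of our tools are standard. The use of pairs of sets follows \citet{dmt}, and the use of $p\leftarrow\naf p$ to produce an undefined value is folklore. The four presumptions in Case B form the usual example separating team defeat from individual defeat \citep{maher2012}. The stable set in Proposition~\ref{main} is produced by the matroid greedy algorithm \citep{edmonds}. Prioritized conflict sets also occur in the repair of inconsistent knowledge bases, where \citet{bienvenu} define a grounded semantics and compute it using the WFS. Their conflicts are among assertions rather than among the heads of chained rules.

\section{Conclusion}

ADL is computed on all defeasible theories by one antimonotone operator on their own literals, and both ADL and NDL are interdefinable with the WFS. The more direct correspondence found by Maier does not depend on conflict sets being minimal. For the defeater-free theories over a frame, it depends on the elimination axiom and, in the presence of priorities, on the interval order condition. When either fails, there is a theory of facts and presumptions for which no antimonotone operator on its literals both computes ADL and has a stable set.

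These characterizations concern all theories over a frame. An individual theory over a non-matroidal frame may still agree with its natural translation, for instance because the offending rules are never applicable. We have not characterized such theories, nor have we treated frames with infinitely many labels.

\end{document}
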